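\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\hPhi}{\widehat\Phi}
\newcommand{\Capp}{C_{\rm app}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{On multilevel Stein variational gradient descent:\\ sharp error bounds and optimal complexity}
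\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost, measured in likelihood gradient evaluations, of approximating the mean-field limit of Stein variational gradient descent (SVGD) on a finite time interval. At level $\ell$ the gradient has accuracy $2^{-\beta\ell}$ and cost $2^{q\ell}$. For $n$ iterations and tolerance $\eps$, Weissmann and Zech stated the complexity $n\eps^{-\max\{2,\theta\}}$ up to logarithms, where $\theta=q/\beta$. We show that their error bound fails under the stated hypotheses, and we prove a stronger bound for a different multilevel scheme under weaker hypotheses. In dimension $d$ its expected cost is of order $\eps^{-2(d+\theta)/(d+2)}$ for $\theta<2$, $\eps^{-2}|\log\eps|^2$ for $\theta=2$ and $\eps^{-\theta}$ for $\theta>2$, uniformly in the step size. The first exponent is smaller than the Monte Carlo exponent $2$ in every dimension, and it decreases further for smoother targets. We prove matching lower bounds, including the logarithm, for all adaptive randomized algorithms.
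\end{abstract}

\section{Introduction}\label{sec:intro}

Stein variational gradient descent (SVGD) \cite{LW} transports an ensemble of interacting particles towards a target density $\pi$ on $\R^d$. Much of its theory concerns the mean-field (MF) limit $(\rho_n)_{n\ge0}$, see e.g.\ \cite{Liu,Korba}. In this paper we ask how much work is needed to compute expectations $\rho_n[\varphi]=\int\varphi\,\dd\rho_n$ when the score $s=\nabla\log\pi$ is expensive and can only be evaluated approximately.

The standard example is a Bayesian inverse problem. Given a prior density $\pi_{\rm pr}$, a forward map $F$ and data $y$ with Gaussian noise of covariance $\Gamma$, the posterior is
\[\pi(x)\propto\exp\Big(-\frac12|\Gamma^{-1/2}(F(x)-y)|^2\Big)\pi_{\rm pr}(x).\]
If $F$ involves a differential equation, discretization yields scores $s_\ell$ with error of order $2^{-\beta\ell}$ and cost $2^{q\ell}$ per evaluation. For this setting Weissmann and Zech \cite{WZ} introduced an estimator based on multilevel Monte Carlo \cite{Giles,Heinrich}. It combines independent pairs of SVGD systems with $N_\ell$ particles at level $\ell$. Their main result \cite[Theorem~4.1]{WZ} states that, for Lipschitz $\varphi$, its root mean square error is at most of order
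\begin{equation}\label{eq:WZbound}
(L+1)\sum_{\ell=0}^L\frac{2^{-\beta\ell}}{\sqrt{N_\ell}}+2^{-\beta L},\qquad\text{at cost}\quad n\sum_{\ell=0}^LN_\ell2^{q\ell}.
\end{equation}
We will see that this estimator needs more regularity than is assumed in \cite{WZ}. We therefore place the telescoping sum inside the drift of a single ensemble, and start it from an interpolant of the score at a freely chosen level $\ell_0$. For a score of smoothness $r$, where $r=1$ is the Lipschitz case of \cite{WZ}, the error is then at most of order
\begin{equation}\label{eq:ourbound}
N_{\ell_0}^{-\frac12-\frac rd}+\Big(\sum_{\ell=\ell_0}^L\frac{2^{-2\beta\ell}}{N_\ell}\Big)^{\frac12}+2^{-\beta L},\qquad\text{at expected cost}\quad\sum_{\ell=\ell_0}^LN_\ell2^{q\ell}.
\end{equation}
Table~\ref{tab:cost} compares the resulting complexities.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
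\hline
 & $\theta<2$ & $\theta=2$ & $\theta>2$\\
\hline
Single level \cite[Theorem 5.1]{WZ} & $n\eps^{-2-\theta}$ & $n\eps^{-4}$ & $n\eps^{-2-\theta}$\\
Stated in \cite[Theorem 5.2]{WZ} & $n\eps^{-2}|\log\eps|^4$ & $n\eps^{-2}|\log\eps|^5$ & $n\eps^{-\theta}|\log\eps|^4$\\
This paper (upper and lower bound) & $\eps^{-2(d+r\theta)/(d+2r)}$ & $\eps^{-2}|\log\eps|^2$ & $\eps^{-\theta}$\\
\hline
\end{tabular}
\caption{Cost of score evaluations for tolerance $\eps$, with $\theta=q/\beta$ and $n$ steps on a fixed time interval.}\label{tab:cost}
\end{table}

An earlier multilevel SVGD method \cite{Alsup} raises the level over time. Its analysis is carried out in the MF limit and assumes exponential convergence to the target. Local surrogates for SVGD were proposed in \cite{YZ}, and uniform-in-time particle approximation with an exact score is studied in \cite{BBK}. Multilevel estimators of the interaction within a single ensemble have been analyzed for ensemble Kalman methods \cite{HLT,BIS}, with error $\eps|\log\eps|^n$ at a cost of order at least $\eps^{-2}$. For McKean--Vlasov equations with a hierarchy of time steps, \cite{BS} obtains error $\eps$ at cost $\eps^{-2-\delta}$ for each $\delta>0$. We are not aware of an earlier bound below $\eps^{-2}$, or of a lower bound, under the hypotheses of \cite{WZ}.

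Our construction draws on several known ideas. Using a fresh batch of particles in each step is the virtual particle technique of Das and Nagaraj \cite{DN}. Randomized telescoping sums go back to \cite{McLeish,RG}. Jacot \cite{Jacot} used them inside the Euler--Maruyama scheme to remove the number of steps from the cost when $\theta>2$; see \cite{PJ} for a related use in optimization. Subtracting an interpolant to reach the rate $N^{-1/2-r/d}$, and proving lower bounds by averaging over bumps with random signs, are classical in numerical integration \cite{Bakhvalov,Novak}. A control variate on the starting level was used in \cite{BN} to reduce the cost of multilevel path simulation below $\eps^{-2}$; see also \cite{ElAmri}.

Two difficulties are specific to the present problem. In the upper bound, the sampling distribution depends on all earlier score estimates and may have only two moments. In the lower bound, $\rho_n[\varphi]$ is a nonlinear function of the score, and the particles may move across the bumps.

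\paragraph{Contributions:}
\begin{itemize}
\item We prove \eqref{eq:ourbound} with constants independent of the step size (Theorem~\ref{thm:main}). The score may be unbounded, and its approximations need no regularity.
\item We show that \eqref{eq:ourbound}, with the best $\ell_0$, is optimal in the worst case for every nonincreasing allocation $(N_\ell)$ (Theorem~\ref{thm:lower}). We also identify the optimal complexity up to constant factors (Theorems~\ref{thm:cost} and~\ref{thm:costlower}).
\item For the estimator of \cite{WZ} we give a counterexample to \eqref{eq:WZbound} (Proposition~\ref{prop:counter}). With one more derivative the bound does hold, even without the factor $L+1$ (Proposition~\ref{prop:smooth}).
\end{itemize}
All proofs are given in the appendix.

\subsection{Preliminaries and notation}
We write $|\cdot|$ for the Euclidean norm, $\Lip(f)$ for the Lipschitz constant of $f$, and $\|X\|_{L^2}=\E[|X|^2]^{1/2}$. The pushforward of $\mu$ under $G$ is $G_\sharp\mu$. We abbreviate
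\[\br x:=1+|x|,\qquad h_\ell:=2^{-\beta\ell},\qquad\theta:=q/\beta.\]
We fix a horizon $T>0$. The step size is $\gamma\in(0,T]$, and $n_T:=\lfloor T/\gamma\rfloor$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and generic constants $C$, may depend on $T$, $d$, $\Lip(\varphi)$ and the constants in our assumptions. They never depend on $\gamma$, $n$, $\eps$, the levels or the sample sizes.

We use Gronwall's inequality in the following form. If $(a_n)$ is nonnegative and nondecreasing and $c_n\le a_n+C\gamma\sum_{j<n}c_j$ for $n\le n_T$, then $c_n\le e^{CT}a_n$ for $n\le n_T$.

\section{Stein variational gradient descent}\label{sec:SVGD}
For a kernel $k:\R^d\times\R^d\to\R$ let
\[b(y,x):=k(y,x)s(y)+\nabla_1k(y,x),\]
where $\nabla_1$ acts on the first argument. We distinguish two dynamics.
\begin{enumerate}
\item {\bf Interacting particles:} Starting from i.i.d.\ samples $X_0^{(i)}\sim\rho_0$, SVGD iterates
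\begin{equation}\label{eq:IP}
X_{n+1}^{(i)}=X_n^{(i)}+\frac\gamma N\sum_{j=1}^Nb(X_n^{(j)},X_n^{(i)}),\qquad i=1,\dots,N.
\end{equation}
\item {\bf Mean field:} The MF limit is $\rho_n=(\Phi_n)_\sharp\rho_0$, where $\Phi_0(x)=x$ and
\begin{equation}\label{eq:MF}
\Phi_{n+1}(x)=\Phi_n(x)+\gamma\int b(\Phi_n(y),\Phi_n(x))\,\rho_0(\dd y).
\end{equation}
\end{enumerate}
These are the systems (3) and (4) of \cite{WZ}.

\begin{assumption}\label{ass:model}
There are an integer $r\ge1$ and finite constants $M$, $B$, $\Lambda$ with the following properties.
\begin{itemize}
\item[A1] The score satisfies $s\in C^{r-1}$ and $|s(0)|\le M$. Both $s$ and its derivative of order $r-1$ are $M$-Lipschitz.
\item[A2] The kernel is continuously differentiable. Both $k$ and $\nabla_1k$ are bounded by $B$ and are $B$-Lipschitz in each argument.
\item[A3] The initial distribution satisfies $\int\br x^{r+1}\rho_0(\dd x)\le\Lambda$.
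\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:model}, for all $x,x',y,y'\in\R^d$,
\begin{equation}\label{eq:blip}
|b(y',x')-b(y,x)|\le B(2M+1)\br y\,\big(|y'-y|+|x'-x|\big).
\end{equation}
Moreover, $\sup_x|\Phi_n(x)-x|\lesssim1$ for $n\le n_T$.
\end{lemma}

\section{Multilevel Stein variational gradient descent}\label{sec:ML}
From now on $\varphi:\R^d\to\R$ is Lipschitz, and $s$ is accessible only through a hierarchy of approximations.

\begin{assumption}\label{ass:levels}
There are constants $\beta>0$, $q\ge0$, $\Capp<\infty$ and measurable maps $s_\ell:\R^d\to\R^d$, $\ell\in\N_0$, with the following properties.
\begin{itemize}
\item[B1] For all $x$ and $\ell$ we have $|s_\ell(x)-s(x)|\le\Capp h_\ell\br x$.
\item[B2] One evaluation of $s_\ell$ costs $2^{q\ell}$.
\end{itemize}
\end{assumption}
As in \cite{WZ}, the cost of an algorithm is the total cost of its score evaluations. We write $b_\ell$ for the function $b$ with $s$ replaced by $s_\ell$.

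\begin{remark}
The hypotheses of \cite[Theorem~4.1]{WZ} imply A1--A3 and B1 with $r=1$. They require in addition that $s$ is bounded, that the $s_\ell$ are uniformly bounded and uniformly Lipschitz, and that B1 holds without the factor $\br x$. Our assumptions also cover a linear forward map with Gaussian prior and Gaussian $\rho_0$, for every $r$, provided the discretized forward maps are linear and converge at rate $h_\ell$.
\end{remark}

\subsection{Approximation by independent ensembles}
For each $\ell$ draw $N_\ell$ initial particles from $\rho_0$. Let $\widehat\rho_n^{\,\ell}$ and $\widetilde\rho_n^{\,\ell-1}$ be the empirical measures obtained by running \eqref{eq:IP} from these particles with $b_\ell$ and $b_{\ell-1}$, respectively. The estimator of \cite{WZ} is
\begin{equation}\label{eq:WZ}
\widehat\rho_n^{\rm\,WZ}[\varphi]:=\widehat\rho_n^{\,0}[\varphi]+\sum_{\ell=1}^L\big(\widehat\rho_n^{\,\ell}[\varphi]-\widetilde\rho_n^{\,\ell-1}[\varphi]\big).
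\end{equation}
The particles at level $\ell$ fluctuate by $N_\ell^{-1/2}$ around their MF trajectories. At a kink of $\varphi$ these fluctuations need not cancel to order $h_\ell N_\ell^{-1/2}$.

\begin{proposition}\label{prop:counter}
For every $\beta>0$ there is a problem with $d=1$ and a Gaussian kernel which satisfies all hypotheses of \cite[Theorem~4.1]{WZ} and for which, for all $L$ and $N_0,\dots,N_L$,
\begin{equation}\label{eq:counter}
\E\big[\widehat\rho_1^{\rm\,WZ}[\varphi]\big]-\rho_1[\varphi]\ge\frac{3(2^\beta-1)}{128}\sum_{\ell=1}^Lh_\ell\,\one\{16eN_\ell h_{\ell-1}^2\le1\}.
\end{equation}
For this problem and all sufficiently small $\eps$ the following holds.
\begin{itemize}
\item[(i)] With $h_L\asymp\eps$ and $N_\ell\asymp(L+1)^4h_\ell^2\eps^{-2}$, as in \cite[Theorem~5.2]{WZ}, the error is $\gtrsim\sqrt\eps/|\log\eps|$, whereas the error bound in \eqref{eq:WZbound} is $\lesssim\eps$.
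\item[(ii)] Every choice with $h_L\lesssim\eps$ and error $\lesssim\eps$ has cost $\gtrsim\eps^{-2-\theta}$, the single-level order.
\end{itemize}
\end{proposition}

The step of \cite{WZ} that fails is Lemma~4.4. In our example its left-hand side is $\gtrsim N_\ell^{-1/2}$, however large $N_0,\dots,N_{\ell-1}$ are. For smoother problems the estimator can be justified by a mixed-difference estimate, in the spirit of multi-index methods \cite{HT}.

\begin{proposition}\label{prop:smooth}
Let Assumptions~\ref{ass:model} and~\ref{ass:levels} hold. Suppose also that $b$ is bounded and Lipschitz, that $\varphi$ and the $b_\ell$ have uniformly Lipschitz derivatives, and that $\sup|b_\ell-b|+\Lip(b_\ell-b)\lesssim h_\ell$. Then for $n\le n_T$
\[\|\widehat\rho_n^{\rm\,WZ}[\varphi]-\rho_n[\varphi]\|_{L^2}\lesssim\sum_{\ell=0}^L\frac{h_\ell}{\sqrt{N_\ell}}+h_L.\]
\end{proposition}

\subsection{Approximation by a randomized score}\label{ssec:scheme}
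We now describe a scheme that needs none of this additional regularity. Its parameters are levels $0\le\ell_0\le L$, numbers $N_{\ell_0},\dots,N_L\in\N$ and a batch size $J\in\N$. We put $P:=Jn_T$.

\begin{enumerate}
\item {\bf Surrogate:} Call $j\in\N_0$ admissible if $2^j\le N_{\ell_0}^{r/d}$. For each admissible $j$, divide $[-2^j,2^j]^d$ into $\lceil N_{\ell_0}^{1/d}2^{-j/r}\rceil^d$ congruent cubes, assigning common faces by a fixed rule. On each cube interpolate $s_{\ell_0}$ by a polynomial of degree at most $r-1$ in each variable, using a rescaled copy of a fixed tensor grid of $r^d$ nodes. Let $j(x)$ be the least $j\in\N_0$ with $x\in[-2^j,2^j]^d$. If $j(x)$ is admissible, $\widetilde s(x)$ is the value at $x$ of the interpolant with index $j(x)$. Otherwise $\widetilde s(x):=0$.

\item {\bf Randomized score:} Let $g_{\ell_0}:=s_{\ell_0}-\widetilde s$ and $g_\ell:=s_\ell-s_{\ell-1}$ for $\ell>\ell_0$. For $u\in[0,1]$ set
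\begin{equation}\label{eq:S}
S(x,u):=\widetilde s(x)+\sum_{\ell=\ell_0}^L\frac{\one\{u\le p_\ell(x)\}}{p_\ell(x)}\,g_\ell(x),\qquad p_\ell(x):=\min\Big\{1,\frac{N_\ell\br x^{r+1}}P\Big\}.
\end{equation}
The correction $g_\ell(x)$ is evaluated only if $u\le p_\ell(x)$. The weight $\br x^{r+1}$ makes corrections more frequent in the tails, where the surrogate is coarse.

\item {\bf Particle dynamics:} Draw $X^{(1)},\dots,X^{(2P)}\sim\rho_0$ and $U^{(1)},\dots,U^{(P)}$ uniform on $[0,1]$, all independent. Let $I_n:=\{nJ+1,\dots,(n+1)J\}$ and $\hPhi_0(x):=x$. For $n<n_T$ and $i\in I_n$ put $Y^{(i)}:=\hPhi_n(X^{(i)})$ and $S^{(i)}:=S(Y^{(i)},U^{(i)})$, and define
\begin{equation}\label{eq:scheme}
\begin{split}
\widehat v_n(z)&:=\frac1J\sum_{i\in I_n}\Big(k(Y^{(i)},z)S^{(i)}+\nabla_1k(Y^{(i)},z)\Big),\\
\hPhi_{n+1}(x)&:=\hPhi_n(x)+\gamma\,\widehat v_n(\hPhi_n(x)).
\end{split}
\end{equation}
\end{enumerate}
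An implementation tracks only the $2P$ positions $\hPhi_n(X^{(i)})$. Each of the first $P$ particles enters the drift in exactly one step. The remaining ones give the estimator
\begin{equation}\label{eq:estimator}
\widehat\rho_n^{\rm\,ML}[\varphi]:=\frac1P\sum_{i=P+1}^{2P}\varphi\big(\hPhi_n(X^{(i)})\big).
\end{equation}

\section{Convergence analysis}\label{sec:conv}
\subsection{Main result}
Define
\begin{equation}\label{eq:E}
\cE_{\ell_0}:=N_{\ell_0}^{-\frac12-\frac rd}+\Big(\sum_{\ell=\ell_0}^L\frac{h_\ell^2}{N_\ell}\Big)^{\frac12}+h_L.
\end{equation}
The following theorem rests on the auxiliary results in Sections~\ref{ssec:stab} and~\ref{ssec:var}.

\begin{theorem}[Error bound]\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:levels} hold. For every choice of the parameters in Section~\ref{ssec:scheme},
\[\max_{n\le n_T}\|\widehat\rho_n^{\rm\,ML}[\varphi]-\rho_n[\varphi]\|_{L^2}\lesssim\cE_{\ell_0}+\frac1{\sqrt P},\qquad\E[\cost]\lesssim\sum_{\ell=\ell_0}^LN_\ell2^{q\ell}.\]
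The cost includes the construction of $\widetilde s$ and all $n_T$ steps. If $r=1$, $\ell_0=0$ and $\widetilde s$ is replaced by zero, both bounds hold with constants that do not depend on $d$.
\end{theorem}

The cost bound does not involve $P$, so taking $P\ge\cE_{\ell_0}^{-2}$ gives \eqref{eq:ourbound}. Already for $\ell_0=0$ and $P\ge N_0$ the theorem improves \eqref{eq:WZbound}: the factor $L+1$ disappears, the level errors add in squares, and the cost loses the factor $n$. A larger $\ell_0$ also removes the Monte Carlo term $N_0^{-1/2}$.

To state the converse, fix a kernel satisfying A2 and a positive reference density $\pi_\circ$. We assume that its score $s_\circ$ satisfies A1, that it has a finite moment of order $r+1$, and that
\begin{equation}\label{eq:kappa}
\kappa:=\int k(y_\circ,x)\,\pi_\circ(\dd x)>0\qquad\text{for some }y_\circ\in\R^d.
\end{equation}
Condition \eqref{eq:kappa} is automatic for a nonzero kernel $k\ge0$. For any nonzero stationary positive definite kernel one can take $\pi_\circ(x)\propto\prod_i(\cosh x_i)^{-1}$. Indeed, its Fourier transform has no zeros, so $\iint k\,\dd\pi_\circ\dd\pi_\circ>0$ by Bochner's theorem.

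For $\eta\in(0,1]$ let $\cC_\eta$ be the class of problems $(\rho_0,\pi,(\pi_\ell)_{\ell\ge0})$, with $s_\ell=\nabla\log\pi_\ell$, such that
\begin{itemize}
\item $\rho_0$ has a Lebesgue density and equals $G_\sharp\pi_\circ$ for a map $G$ with $\sup_x|G(x)-x|\le\eta$;
\item $s-s_\circ$ and all $s_\ell-s_\circ$ are smooth, with derivatives of orders $0,\dots,r$ bounded by $\eta$;
\item $\sup_x|s_\ell(x)-s(x)|\le\eta h_\ell$ for all $\ell$.
\end{itemize}
Theorem~\ref{thm:main} holds uniformly on $\cC_\eta$. If $k$ and $\pi_\circ$ satisfy the hypotheses of \cite{WZ}, so does every problem in $\cC_\eta$, with uniform constants.

An \emph{algorithm} $\cA$ knows $\rho_0$, $k$, $\pi_\circ$ and $\gamma$. It queries finitely many values $s_\ell(x)$ and returns numbers $\cA_1,\dots,\cA_{n_T}$. The queries, the decision to stop and the output may depend measurably on earlier answers and on independent randomness. Let $\nu_\ell$ be the number of distinct points at which some level $\ge\ell$ is queried, and let
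\[\err(\cA):=\sup_{\cC_\eta}\ \max_{1\le n\le n_T}\|\cA_n-\rho_n[\varphi]\|_{L^2}\qquad\text{for }\varphi(x)=x_1.\]
In lower bounds the constants may also depend on $k$, $\pi_\circ$ and $\eta$.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $N_0\ge\dots\ge N_L\ge1$. Suppose that, on every problem in $\cC_\eta$, the algorithm $\cA$ uses only the levels $0,\dots,L$ and satisfies $\E[\nu_\ell]\le N_\ell$ for $\ell\le L$. Then
\[\err(\cA)\gtrsim\min_{0\le\ell_0\le L}\cE_{\ell_0}.\]
Conversely, \eqref{eq:estimator} attains this order of error with $\E[\nu_\ell]\lesssim N_\ell$ for $\ell\le L$.
\end{theorem}

\subsection{Stability of the randomized dynamics}\label{ssec:stab}
Although the weights $1/p_\ell$ in \eqref{eq:S} can be as large as $P$, the particles retain the moment bound A3.

\begin{proposition}\label{prop:stab}
Under Assumptions~\ref{ass:model} and~\ref{ass:levels}, for all $n\le n_T$,
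\begin{align}
\E\int\br{\hPhi_n(y)}^{r+1}\rho_0(\dd y)&\lesssim1,\label{eq:moment}\\
\sup_{x\in\R^d}\|\hPhi_n(x)-\Phi_n(x)\|_{L^2}&\lesssim\cE_{\ell_0}+P^{-1/2}.\label{eq:flow}
\end{align}
\end{proposition}

\subsection{Variance reduction}\label{ssec:var}
All levels in \eqref{eq:S} are evaluated at the same point. This is why the following estimates need no regularity of the $s_\ell$.

\begin{lemma}\label{lem:sur}
Under Assumptions~\ref{ass:model} and~\ref{ass:levels}, the construction of $\widetilde s$ takes $\lesssim N_{\ell_0}$ evaluations of $s_{\ell_0}$, and for all $x\in\R^d$
\[|\widetilde s(x)-s(x)|\lesssim\min\big\{\br x,\,N_{\ell_0}^{-r/d}\br x^{r+1}\big\}+h_{\ell_0}\br x.\]
\end{lemma}

\begin{lemma}\label{lem:var}
Let Assumptions~\ref{ass:model} and~\ref{ass:levels} hold and let $U$ be uniform on $[0,1]$. For all $x\in\R^d$ we have $\E[S(x,U)]=s_L(x)$ and
\begin{align}
\E[|S(x,U)|^2]&\lesssim(1+P\cE_{\ell_0}^2)\br x^{r+1},\label{eq:var}\\
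\E[|S(x,U)|^j]&\lesssim P^{j-1}\br x^j,\qquad j=1,\dots,r+1.\label{eq:crude}
\end{align}
\end{lemma}

\section{Complexity analysis}\label{sec:cost}
We now choose the parameters for a tolerance $\eps\in(0,\frac12]$. Set
\[W(\eps):=\begin{cases}
\eps^{-\frac{2(d+r\theta)}{d+2r}},&q<2\beta,\\
\eps^{-2}|\log\eps|^2,&q=2\beta,\\
\eps^{-\theta},&q>2\beta.
\end{cases}\]

\begin{theorem}[Multilevel complexity]\label{thm:cost}
Let Assumptions~\ref{ass:model} and~\ref{ass:levels} hold. Choose $J=\lceil\eps^{-2}/n_T\rceil$ and
\[L=\Big\lceil\frac{\log_2(1/\eps)}\beta\Big\rceil,\qquad\ell_0=\Big\lfloor\frac{2r}{d+2r}\,\frac{\log_2(1/\eps)}\beta\Big\rfloor,\qquad N_\ell=\big\lceil\eps^{-2}\,\Sigma\,2^{-(\beta+q/2)\ell}\big\rceil,\]
where $\Sigma:=\sum_{\ell=\ell_0}^L2^{(q/2-\beta)\ell}$. Then
\[\max_{n\le n_T}\|\widehat\rho_n^{\rm\,ML}[\varphi]-\rho_n[\varphi]\|_{L^2}\lesssim\eps\qquad\text{and}\qquad\E[\cost]\lesssim W(\eps).\]
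\end{theorem}

\begin{theorem}[Lower complexity bound]\label{thm:costlower}
There is $\eps_0>0$, independent of $\gamma$, such that every algorithm with $\err(\cA)\le\eps\le\eps_0$ satisfies $\sup_{\cC_\eta}\E[\cost]\gtrsim W(\eps)$.
\end{theorem}

For $\theta<2$ the optimal exponent equals $2-2r(2-\theta)/(d+2r)$. For instance, if $q=\beta$ and $r=1$, it is $4/3$ for $d=1$ and $3/2$ for $d=2$. It tends to $2$ as $d\to\infty$. As $r\to\infty$ it tends to $\theta$, the exponent of a single score evaluation of accuracy $\eps$.

\begin{remark}
Like the cost model of \cite{WZ}, ours ignores kernel evaluations. The scheme \eqref{eq:scheme} needs $O(P^2)$ of them, which is $O(\eps^{-4})$ if $n_T\le\eps^{-2}$. A direct implementation of \eqref{eq:WZ} with the parameters of \cite{WZ} needs of order $n_T\eps^{-4}|\log\eps|^8$.
\end{remark}

\section{Conclusions}
We have determined, up to constants, the smallest worst-case error with which the MF limit of SVGD can be computed from a given allocation of score evaluations, and the smallest expected cost for a given tolerance. Both are attained by a single ensemble driven by a randomized multilevel score.

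The constants depend on the horizon $T$ and, when the surrogate is used, on the dimension. The lower bounds concern the worst case over the iterations $n\le n_T$ and over initial distributions near $\pi_\circ$. They leave open whether faster rates are possible for one fixed smooth $\rho_0$. We have not tested the scheme numerically.

\appendix

\section{Proofs of Sections~\ref{sec:SVGD} and~\ref{sec:ML}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $|s(y)|\le M\br y$, and $b(y',x')-b(y,x)$ equals
\[k(y',x')\big(s(y')-s(y)\big)+\big(k(y',x')-k(y,x)\big)s(y)+\nabla_1k(y',x')-\nabla_1k(y,x).\]
This gives \eqref{eq:blip}. Since $|b(y,x)|\le B(M+1)\br y$, the numbers $c_n=\sup_x|\Phi_n(x)-x|$ satisfy $c_0=0$ and $c_{n+1}\le c_n+\gamma B(M+1)(\Lambda+c_n)$. Gronwall's inequality yields $c_n\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $a=e^{-1/2}$ and take
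\[k(y,x)=e^{-(y-x)^2/2},\qquad\gamma=T=\tfrac12,\qquad\rho_0=\tfrac12(\delta_0+\delta_1),\qquad\varphi(x)=\big(\tfrac a4-|x|\big)_+.\]
Let $\pi\propto e^{-V}$, where $V$ is smooth, constant on $[0,1]$ and equal to $|x|$ for $|x|\ge2$. Choose $\chi\in C_c^\infty(\R)$ with $\chi'(0)=1$ and $\chi'(1)=1/a$, and let $\pi_\ell\propto e^{-V-h_\ell\chi}$. All scores and their derivatives are uniformly bounded, and $\sup|s_\ell-s|\lesssim h_\ell$. Thus the hypotheses of \cite{WZ} hold.

Suppose that a fraction $A$ of the particles starts at $1$, and that the score is $s-h\chi'$ with $h\in[0,1]$. One step moves the particles at $0$ to $-\frac12(h+aA)$. It moves those at $1$ to
\[1+\tfrac12\big((1-A)a(1-h)-Ah/a\big)\ge1-\tfrac1{2a}>\tfrac a4.\]
The average of $\varphi$ after this step is therefore
\[H(A,h)=\tfrac12(1-A)\big(a(\tfrac12-A)-h\big)_+.\]
In particular $\rho_1[\varphi]=H(\frac12,0)=0$, while
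\[\widehat\rho_1^{\rm\,WZ}[\varphi]=H(A_0,h_0)+\sum_{\ell=1}^L\big(H(A_\ell,h_\ell)-H(A_\ell,h_{\ell-1})\big),\qquad N_\ell A_\ell\sim{\rm Bin}(N_\ell,\tfrac12).\]
Every term is nonnegative, because $H$ is nonnegative and nonincreasing in $h$. On the event $a(\frac12-A_\ell)\ge h_{\ell-1}$, the $\ell$-th summand is at least $\frac14(h_{\ell-1}-h_\ell)=\frac14(2^\beta-1)h_\ell$.

The variable $Z=\frac12-A_\ell$ is symmetric, with $\E[Z^2]=1/(4N_\ell)$ and $\E[Z^4]\le3\E[Z^2]^2$. The Paley--Zygmund inequality gives $\mathbb P(Z^2\ge\frac14\E[Z^2])\ge\frac3{16}$, so that $\mathbb P(Z\ge1/(4\sqrt{N_\ell}))\ge\frac3{32}$. If $16eN_\ell h_{\ell-1}^2\le1$, the latter event implies $aZ\ge h_{\ell-1}$. This proves \eqref{eq:counter}.

In (i), the indicator in \eqref{eq:counter} equals one whenever $h_\ell\le c\sqrt\eps/(L+1)$, with $c$ a small constant. For small $\eps$ the first such level lies in $\{1,\dots,L\}$ and has $h_\ell\asymp\sqrt\eps/|\log\eps|$. In (ii), take the last level $\ell$ with $h_\ell\ge C\eps$, with $C$ a large constant. Then $1\le\ell\le L$, and \eqref{eq:counter} forces the $\ell$-th indicator to vanish. Hence $N_\ell2^{q\ell}\gtrsim h_\ell^{-2-\theta}\gtrsim\eps^{-2-\theta}$.
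\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $\rho_n^\ell$ be the MF limit for $b_\ell$. Fix $\ell\ge1$ and write $N=N_\ell$ and $h=h_\ell$. Let $X_n^i$ and $\widetilde X_n^i$ be the particles driven by $b_\ell$ and $b_{\ell-1}$, and let $Z_n^i$ and $\widetilde Z_n^i$ be the corresponding MF trajectories. All four start at $X_0^i$. For bounded $f$,
\begin{equation}\label{eq:sampling}
\Big\|\frac1N\sum_{j=1}^Nf(X_0^j,X_0^i)-\int f(y,X_0^i)\rho_0(\dd y)\Big\|_{L^2}\le\frac{2\sup|f|}{\sqrt N},
\end{equation}
since conditioning on $X_0^i$ shows that the $N$ centered summands are orthogonal. The $b_\ell$ are uniformly bounded and uniformly Lipschitz. Gronwall's inequality and \eqref{eq:sampling} thus give
\begin{equation}\label{eq:first}
|Z_n^i-\widetilde Z_n^i|\lesssim h,\qquad\|X_n^i-Z_n^i\|_{L^2}+\|\widetilde X_n^i-\widetilde Z_n^i\|_{L^2}\lesssim N^{-1/2}.
\end{equation}

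Suppose that $f$ has a bounded Lipschitz derivative, $\Lip(f-\widetilde f)\lesssim h$ and $|z-\widetilde z|\lesssim h$. Then
\begin{equation}\label{eq:four}
|f(x)-\widetilde f(\widetilde x)-f(z)+\widetilde f(\widetilde z)|\lesssim|x-\widetilde x-z+\widetilde z|+h|\widetilde x-\widetilde z|.
\end{equation}
Indeed, with $w=\widetilde x-\widetilde z$, the expression on the left is the sum of $f(x)-f(z+w)$, of $f(z+w)-f(z)-f(\widetilde z+w)+f(\widetilde z)$, and of $(f-\widetilde f)(\widetilde x)-(f-\widetilde f)(\widetilde z)$.

Let $c_n=\max_i\|X_n^i-\widetilde X_n^i-Z_n^i+\widetilde Z_n^i\|_{L^2}$. In the recursion for this mixed difference, add and subtract $\frac\gamma N\sum_j(b_\ell(Z_n^j,Z_n^i)-b_{\ell-1}(\widetilde Z_n^j,\widetilde Z_n^i))$. The summands are functions of $(X_0^j,X_0^i)$ of size $\lesssim h$. Using \eqref{eq:sampling} for them, \eqref{eq:four} for $(f,\widetilde f)=(b_\ell,b_{\ell-1})$, and \eqref{eq:first}, we get
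\[c_{n+1}\le(1+C\gamma)c_n+C\gamma hN^{-1/2}.\]
Hence $c_n\lesssim hN^{-1/2}$. Now apply \eqref{eq:four} with $f=\widetilde f=\varphi$, and note that the variables $\varphi(Z_n^i)-\varphi(\widetilde Z_n^i)$ are i.i.d.\ and of size $\lesssim h$. It follows that the $\ell$-th summand in \eqref{eq:WZ} differs from $\rho_n^\ell[\varphi]-\rho_n^{\ell-1}[\varphi]$ by $\lesssim hN^{-1/2}$ in $L^2$.

The bound on $X_n^i-Z_n^i$ in \eqref{eq:first} also holds at level $0$, and with A3 it gives $\|\widehat\rho_n^{\,0}[\varphi]-\rho_n^0[\varphi]\|_{L^2}\lesssim N_0^{-1/2}$. Finally, $|\rho_n^L[\varphi]-\rho_n[\varphi]|\lesssim h_L$ by Gronwall's inequality. Summing over the levels completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}
\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
Write $N=N_{\ell_0}$. For admissible $j$ we have $N^{1/d}2^{-j/r}\ge1$. The number of nodes is thus at most $(2r)^dN\sum_{j\ge0}2^{-jd/r}\lesssim N$.

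Fix $x$ and let $j=j(x)$, so that $2^j\le2\br x$. If $j$ is not admissible, then $2\br x>N^{r/d}$ and
\[|\widetilde s(x)-s(x)|=|s(x)|\le M\br x\le2MN^{-r/d}\br x^2,\]
which proves the claim in this case.

If $j$ is admissible, the cube containing $x$ has side length $\delta\le2\min\{2^j,N^{-1/d}2^{j(r+1)/r}\}$. The interpolation operator $\mathcal I$ on this cube reproduces polynomials of total degree at most $r-1$. Its operator norm for the supremum norm depends only on $r$ and $d$. Comparing $s$ with its Taylor polynomials of degrees $0$ and $r-1$ at $x$ gives
\[|\mathcal Is(x)-s(x)|\lesssim\min\{\delta,\delta^r\}\lesssim\min\{\br x,N^{-r/d}\br x^{r+1}\}.\]
By B1 we also have $|\mathcal I(s_{\ell_0}-s)(x)|\lesssim h_{\ell_0}2^j\lesssim h_{\ell_0}\br x$. Adding the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The identity for the mean follows by telescoping. Put $\alpha_{\ell_0}=N_{\ell_0}^{-r/d}+h_{\ell_0}$ and $\alpha_\ell=h_\ell$ for $\ell>\ell_0$. Lemma~\ref{lem:sur}, B1 and the geometric decay of $h_\ell$ give
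\begin{equation}\label{eq:g}
|\widetilde s(x)|+\sum_{m=\ell_0}^L|g_m(x)|\lesssim\br x,\qquad\sum_{m=\ell}^L|g_m(x)|\lesssim\alpha_\ell\br x^{r+1}\quad(\ell_0\le\ell\le L).
\end{equation}
We suppress the argument $x$ and set $w_\ell=\one\{U\le p_\ell\}/p_\ell$. Since $p_\ell\ge1/P$, we have $\E[w_\ell^j]=p_\ell^{1-j}\le P^{j-1}$. Minkowski's inequality and the first bound in \eqref{eq:g} now give \eqref{eq:crude}.

For all $\ell$ and $m$,
\[0\le{\rm Cov}(w_\ell,w_m)=\frac1{\max\{p_\ell,p_m\}}-1\le\frac1{p_\ell}-1\le\frac P{N_\ell\br x^{r+1}}.\]
The second bound in \eqref{eq:g} therefore yields
\[\E[|S(x,U)-s_L(x)|^2]\le2\sum_{\ell=\ell_0}^L\frac{P|g_\ell|}{N_\ell\br x^{r+1}}\sum_{m=\ell}^L|g_m|\lesssim P\br x^{r+1}\sum_{\ell=\ell_0}^L\frac{\alpha_\ell^2}{N_\ell}\lesssim P\br x^{r+1}\cE_{\ell_0}^2.\]
Together with $|s_L(x)|^2\lesssim\br x^2$, this proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
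Let $\cG_i$ be the $\sigma$-algebra generated by $(X^{(m)},U^{(m)})_{m\le i}$. The random map $\hPhi_n$ is $\cG_{nJ}$-measurable.

We begin with \eqref{eq:moment}. Set
\[\Delta_i:=\frac{TB}P\big(1+|S^{(i)}|\big),\qquad D_i:=1+\Delta_1+\dots+\Delta_i.\]
Since $\gamma/J\le T/P$, \eqref{eq:scheme} gives $|\hPhi_n(y)-y|\le D_{nJ}-1$. Hence
\begin{equation}\label{eq:D}
\br{\hPhi_n(y)}\le\br yD_{nJ}\qquad\text{for all }y\in\R^d.
\end{equation}
In particular $\br{Y^{(i)}}\le\br{X^{(i)}}D_{i-1}$. We integrate first over $U^{(i)}$, using \eqref{eq:crude}, and then over $X^{(i)}$, using A3. This gives
\[\E[\Delta_i^j\mid\cG_{i-1}]\le\frac CPD_{i-1}^j,\qquad j=1,\dots,r+1.\]
Expanding $(D_{i-1}+\Delta_i)^{r+1}$, we obtain $\E[D_i^{r+1}]\le(1+C/P)\E[D_{i-1}^{r+1}]$. Thus $\E[D_P^{r+1}]\le e^C$, and \eqref{eq:moment} follows from \eqref{eq:D}.

For \eqref{eq:flow}, fix $x$ and define
\[\zeta_n:=\widehat v_n(\hPhi_n(x))-\int b_L(\hPhi_n(y),\hPhi_n(x))\,\rho_0(\dd y).\]
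Given $\cG_{nJ}$, the $J$ summands of $\widehat v_n(\hPhi_n(x))$ are i.i.d., and by Lemma~\ref{lem:var} their mean is the integral above. So $(\zeta_n)$ is a martingale difference sequence. By A2, \eqref{eq:var} and \eqref{eq:moment}, we have $\E[|\zeta_n|^2]\lesssim(1+P\cE_{\ell_0}^2)/J$. Orthogonality and $\gamma^2n_T/J\le T^2/P$ give
\begin{equation}\label{eq:mart}
\Big\|\gamma\sum_{j<n}\zeta_j\Big\|_{L^2}^2\lesssim\frac1P+\cE_{\ell_0}^2.
\end{equation}
Subtracting \eqref{eq:MF} from \eqref{eq:scheme}, we find
\begin{align*}
\hPhi_n(x)-\Phi_n(x)&=\gamma\sum_{j<n}\zeta_j+\gamma\sum_{j<n}\int(b_L-b)(\hPhi_j(y),\hPhi_j(x))\,\rho_0(\dd y)\\
&\quad+\gamma\sum_{j<n}\int\Big(b(\hPhi_j(y),\hPhi_j(x))-b(\Phi_j(y),\Phi_j(x))\Big)\rho_0(\dd y).
\end{align*}
By B1 and \eqref{eq:moment}, the second term has $L^2$ norm $\lesssim h_L$. Let $c_n$ be the left-hand side of \eqref{eq:flow}. In the third term we apply \eqref{eq:blip} with the deterministic weight $\br{\Phi_j(y)}$. By Minkowski's inequality and Lemma~\ref{lem:basic}, the $j$-th integral has $L^2$ norm at most
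\[Cc_j\int\br{\Phi_j(y)}\rho_0(\dd y)\lesssim c_j.\]
All these bounds are uniform in $x$. With \eqref{eq:mart} we obtain $c_n\le C(\cE_{\ell_0}+P^{-1/2})+C\gamma\sum_{j<n}c_j$, and Gronwall's inequality proves \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\overline\rho_n[\varphi]=\frac1P\sum_{i=P+1}^{2P}\varphi(\Phi_n(X^{(i)}))$. The samples $X^{(i)}$ with $i>P$ are independent of $\hPhi_n$. Hence \eqref{eq:flow} implies
\[\|\widehat\rho_n^{\rm\,ML}[\varphi]-\overline\rho_n[\varphi]\|_{L^2}\le\Lip(\varphi)\sup_x\|\hPhi_n(x)-\Phi_n(x)\|_{L^2}\lesssim\cE_{\ell_0}+P^{-1/2}.\]
The summands of $\overline\rho_n[\varphi]$ are i.i.d.\ with mean $\rho_n[\varphi]$. Their variance is at most $\Lip(\varphi)^2\int|z|^2\rho_n(\dd z)$, which is $\lesssim1$ by Lemma~\ref{lem:basic}. So $\|\overline\rho_n[\varphi]-\rho_n[\varphi]\|_{L^2}\lesssim P^{-1/2}$, and the error bound follows.

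By \eqref{eq:moment}, the expected number of evaluations of $g_\ell$ over all steps is
\begin{equation}\label{eq:count}
\sum_{i=1}^P\E[p_\ell(Y^{(i)})]\le\frac{N_\ell}P\sum_{i=1}^P\E[\br{Y^{(i)}}^{r+1}]\lesssim N_\ell.
\end{equation}
Each costs at most $2\cdot2^{q\ell}$. The surrogate costs $\lesssim N_{\ell_0}2^{q\ell_0}$ by Lemma~\ref{lem:sur}. This proves the cost bound.

The dimension entered the constants only through Lemma~\ref{lem:sur}, which was used for \eqref{eq:g} and for the cost of $\widetilde s$. If $\ell_0=0$ and $\widetilde s=0$, then $|g_0(x)|\le(M+\Capp)\br x$. In this case \eqref{eq:g} holds with $\alpha_0=h_0=1$ and with constants independent of $d$.
\end{proof}

\subsection{Proofs of the lower bounds}
Theorems~\ref{thm:lower} and~\ref{thm:costlower} both follow from the next lemma. We put $c_\beta:=(1-2^{-\beta})^{-1}$.

\begin{lemma}\label{lem:hard}
There is $c_1>0$, depending only on $k,\pi_\circ,\eta,T,d,r,\beta$, with the following property. Let $\cL\subset\N_0$ be finite and nonempty. For $\ell\in\cL$ let $m_\ell\ge1$ and $0<a_\ell\le h_\ell$ be real numbers such that
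\begin{equation}\label{eq:adm}
\sum_{\ell\in\cL}a_\ell\le c_\beta\big(\max_{\ell\in\cL}m_\ell\big)^{-r/d}.
\end{equation}
Then there is a finitely supported probability distribution on $\cC_\eta$ such that every algorithm satisfies
\[\err(\cA)^2\ge c_1\sum_{\ell\in\cL}\frac{a_\ell^2}{m_\ell}\Big(1-\frac{\overline\nu_\ell}{2m_\ell}\Big)_+,\]
where $\overline\nu_\ell$ is the average of $\E[\nu_\ell]$ under this distribution.
\end{lemma}

\begin{proof}
We concentrate part of the mass of $\pi_\circ$ near a grid and perturb the score around the grid points. Since $\pi_\circ$ is stationary, this mass remains in regions where the perturbation is constant. Below, $\sigma\in(0,\eta/\sqrt d\,]$ is a small constant, and the constants $C$ depend only on $k$, $\pi_\circ$, $y_\circ$, $T$ and $d$.

\emph{Step 1: A family of problems.}
Let $Q$ be the half-open cube with center $y_\circ$ and side $\sigma$. Let $K_\ell$ be the least power of $2^d$ with $K_\ell\ge2m_\ell$, so that $K_\ell\le4^dm_\ell$. Let $\mathcal R_\ell$ be the partition of $Q$ into $K_\ell$ congruent dyadic cubes. The finest of these partitions has $K=\max_\ell K_\ell$ cells $Q_i$, with centers $y_i$ and side $\delta=\sigma K^{-1/d}$. Define
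\[G(y):=y_i+\frac{y-y_i}{8\sqrt d}\quad(y\in Q_i),\qquad G(y):=y\quad(y\notin Q),\qquad\rho_0:=G_\sharp\pi_\circ.\]
Then $\rho_0$ has a density, $|G(y)-y_i|\le\delta/16$ on $Q_i$, and $|G(y)-y|\le\sqrt d\,\delta\one_Q(y)\le\eta$.

Fix a smooth function $\psi$ supported in $\{|z|<\frac14\}$ with $\psi(z)=z_1$ for $|z|\le\frac18$. Let $C_\psi\ge1$ bound its derivatives of orders $1,\dots,r+1$, and put $\lambda=\eta/C_\psi$. Let $\mathcal U$ be the set of functions $u:\R^d\to\R$ that are constant on each $Q_i$, vanish outside $Q$ and satisfy $|u|\le\lambda\delta^r$. For $u\in\mathcal U$ set
\[\pi^u(x)\propto\pi_\circ(x)\exp\Big(\delta\sum_iu(y_i)\psi\Big(\frac{x-y_i}\delta\Big)\Big),\qquad s^u(x)=s_\circ(x)+\sum_iu(y_i)\nabla\psi\Big(\frac{x-y_i}\delta\Big).\]
The $i$-th bump is supported in $Q_i$. Hence the derivatives of $s^u-s_\circ$ of order $j\le r$ are bounded by $C_\psi\lambda\delta^{r-j}\le\eta$.

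\emph{Step 2: Confinement.}
Let $b_\circ$ be the function $b$ for the score $s_\circ$, and let $e_1$ be the first unit vector. Define $\Psi_0^u=G$ and
\begin{equation}\label{eq:Psi}
\Psi_{n+1}^u(x)=\Psi_n^u(x)+\gamma\int\Big(b_\circ(\Psi_n^u(y),\Psi_n^u(x))+u(y)k(\Psi_n^u(y),\Psi_n^u(x))e_1\Big)\pi_\circ(\dd y).
\end{equation}
The function $y\mapsto k(y,z)\pi_\circ(y)$ and its gradient are integrable. This gives Stein's identity $\int b_\circ(y,z)\pi_\circ(\dd y)=0$ for every $z$.

Let $c_n=\sup_x|\Psi_n^u(x)-G(x)|$, so that $|\Psi_n^u(y)-y|\le c_n+\sqrt d\,\delta\one_Q(y)$. In \eqref{eq:Psi} we subtract Stein's identity at $z=\Psi_n^u(x)$ and use \eqref{eq:blip} and $|u|\le\delta\one_Q$. This yields
\[c_{n+1}\le(1+C\gamma)c_n+C\gamma\,\pi_\circ(Q)\,\delta.\]
Thus $c_n\le C\pi_\circ(Q)\delta\le\delta/16$ for all $n\le n_T$, provided $\sigma$ is small enough.

For $y\in Q_i$ we conclude that $|\Psi_n^u(y)-y_i|\le\delta/8$. For $y\notin Q$, the point $\Psi_n^u(y)$ has distance at least $\delta/2-\delta/16>\delta/4$ from every $y_i$. In both cases
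\[s^u(\Psi_n^u(y))=s_\circ(\Psi_n^u(y))+u(y)e_1.\]
By induction, $\Psi_n^u=\Phi_n\circ G$, where $\Phi_n$ is the flow \eqref{eq:MF} for the target $\pi^u$. The quantity to be computed is therefore
\[f_n(u):=\rho_n[\varphi]=\int e_1\cdot\Psi_n^u(x)\,\pi_\circ(\dd x).\]

\emph{Step 3: Monotonicity.}
Let $u\le u'$ belong to $\mathcal U$. Put $A=\int(u'-u)\,\dd\pi_\circ$ and $c_n'=\sup_x|\Psi_n^{u'}(x)-\Psi_n^u(x)|$. By Step 2, $\br{\Psi_n^u(y)}\le C\br y$. Hence \eqref{eq:Psi} and \eqref{eq:blip} show that the increment of $\Psi_n^{u'}(x)-\Psi_n^u(x)$ from $n$ to $n+1$ equals
\[\gamma\int(u'-u)(y)\,k(\Psi_n^{u'}(y),\Psi_n^{u'}(x))\,\pi_\circ(\dd y)\,e_1\]
up to a remainder of norm at most $C\gamma c_n'$. Gronwall's inequality gives $c_n'\le Cn\gamma A$. For $y\in Q$, Step 2 and \eqref{eq:kappa} imply
\[\int k(\Psi_n^{u'}(y),\Psi_n^{u'}(x))\,\pi_\circ(\dd x)\ge\kappa-C\sigma\ge\kappa/2\]
if $\sigma$ is small enough. We now fix $\sigma$; it does not depend on $\cL$, $a_\ell$, $m_\ell$ or $\gamma$. Integrating the increments over $x$ and summing over the steps $0,\dots,n-1$, we get
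\begin{equation}\label{eq:mono}
f_n(u')-f_n(u)\ge n\gamma A\Big(\frac\kappa2-C(n-1)\gamma\Big)\ge\frac\kappa4\,n\gamma A
\end{equation}
whenever $(n-1)\gamma\le t_0:=\kappa/(4C)$. Let $n$ be the largest integer in $\{1,\dots,n_T\}$ with this property. Then $n\gamma\ge\min\{t_0,T/2\}$.

\emph{Step 4: Random signs.}
Let $\xi_{\ell,R}$, for $\ell\in\cL$ and $R\in\mathcal R_\ell$, be independent uniform signs. With $\tau=\lambda(\sigma/4)^r/c_\beta$ define
\[u_j:=\tau\sum_{\ell\in\cL,\ \ell\le j}a_\ell\sum_{R\in\mathcal R_\ell}\xi_{\ell,R}\one_R,\qquad j\in\N_0\cup\{\infty\}.\]
By \eqref{eq:adm} and $K\le4^d\max_\ell m_\ell$, all $u_j$ belong to $\mathcal U$. Take $\pi_j=\pi^{u_j}$ and $\pi=\pi^{u_\infty}$. Then $|s_j-s|\le C_\psi\tau\sum_{\ell>j}h_\ell\le\eta h_j$. Thus the problem lies in $\cC_\eta$ for every choice of signs, and $\rho_0$ does not depend on the signs.

A value $s_j(x)$ depends only on the signs $\xi_{\ell,R}$ with $\ell\le j$ and $x\in R$. We reveal these signs whenever $s_j(x)$ is queried. At most $\nu_\ell$ signs of level $\ell$ are revealed in total. Let $\mathcal T$ be the $\sigma$-algebra generated by the internal randomness of the algorithm and by the revealed signs together with their indices. The output $\cA_n$ is $\mathcal T$-measurable. Changing unrevealed signs does not alter the run of the algorithm. Hence, given $\mathcal T$, these signs are still independent and uniform.

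By \eqref{eq:mono}, switching $\xi_{\ell,R}$ from $-1$ to $1$ increases $f_n(u_\infty)$ by at least $\frac\kappa2n\gamma\tau a_\ell\pi_\circ(R)$, whatever the other signs are. Moreover $\pi_\circ(R)\ge\sigma^dK_\ell^{-1}\inf_Q\pi_\circ$. Every unrevealed sign therefore satisfies
\[\E\big[(f_n(u_\infty)-\cA_n)\,\xi_{\ell,R}\mid\mathcal T\big]\gtrsim a_\ell/K_\ell.\]
The unrevealed signs are conditionally orthonormal, so Bessel's inequality gives
\[\E\big[|f_n(u_\infty)-\cA_n|^2\mid\mathcal T\big]\gtrsim\sum_{\ell\in\cL}\frac{a_\ell^2}{K_\ell^2}(K_\ell-\nu_\ell)_+.\]
The expectation of the left-hand side is at most $\err(\cA)^2$. The claim follows from Jensen's inequality and $2m_\ell\le K_\ell\le4^dm_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N_{L+1}=1$ and note that $\nu_{L+1}=0$. Let $\ell_*$ be the least $\ell\in\{1,\dots,L+1\}$ with $h_\ell\le N_\ell^{-r/d}$, and let $\ell_0=\ell_*-1$.

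We first apply Lemma~\ref{lem:hard} with $\cL=\{\ell_*,\dots,L+1\}$, $a_\ell=h_\ell$ and $m_\ell=N_\ell$. Condition \eqref{eq:adm} holds because $\sum_{\ell\in\cL}h_\ell\le c_\beta h_{\ell_*}\le c_\beta N_{\ell_*}^{-r/d}$. Using $h_{\ell_0}^2/N_{\ell_0}\le4^\beta h_{\ell_*}^2/N_{\ell_*}$, we obtain
\[\err(\cA)^2\gtrsim\sum_{\ell=\ell_*}^{L+1}\frac{h_\ell^2}{N_\ell}\gtrsim\sum_{\ell=\ell_0}^L\frac{h_\ell^2}{N_\ell}+h_L^2.\]
Next, $N_{\ell_0}^{-r/d}\le h_{\ell_0}$. This follows from the minimality of $\ell_*$ if $\ell_0\ge1$, and from $h_0=1$ otherwise. So the lemma also applies with $\cL=\{\ell_0\}$, $a_{\ell_0}=N_{\ell_0}^{-r/d}$ and $m_{\ell_0}=N_{\ell_0}$. It gives $\err(\cA)^2\gtrsim N_{\ell_0}^{-1-2r/d}$. Altogether $\err(\cA)\gtrsim\cE_{\ell_0}$.

For the converse, use Theorem~\ref{thm:main} with a minimizing $\ell_0$ and $P\ge\cE_{\ell_0}^{-2}$. Since $(N_\ell)$ is nonincreasing, the events $\{U^{(i)}\le p_\ell(Y^{(i)})\}$ are nested. Thus \eqref{eq:count} and Lemma~\ref{lem:sur} give $\E[\nu_\ell]\lesssim N_{\max\{\ell,\ell_0\}}\le N_\ell$.
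\end{proof}

\section{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By construction $P\ge\eps^{-2}$, $h_L\le\eps$ and $\sum_{\ell=\ell_0}^Lh_\ell^2/N_\ell\le\eps^2$. Keeping only the first term of $\Sigma$, and using $h_{\ell_0}\ge\eps^{2r/(d+2r)}$, we get
\[N_{\ell_0}\ge\eps^{-2}h_{\ell_0}^2\ge\eps^{-2d/(d+2r)}.\]
Hence $N_{\ell_0}^{-1/2-r/d}\le\eps$. Theorem~\ref{thm:main} gives the error bound, together with
\[\E[\cost]\lesssim\eps^{-2}\Sigma^2+\sum_{\ell=0}^L2^{q\ell}.\]
If $q<2\beta$, then $\Sigma^2\lesssim h_{\ell_0}^{2-\theta}\lesssim\eps^{2r(2-\theta)/(d+2r)}$. If $q=2\beta$, then $\Sigma\le L+1$. If $q>2\beta$, then $\Sigma^2\lesssim\eps^{2-\theta}$. In each case $\eps^{-2}\Sigma^2\lesssim W(\eps)$.

The remaining sum is $\lesssim\eps^{-\theta}$ for $q>0$ and equals $L+1$ for $q=0$. It is also $\lesssim W(\eps)$, since $2(d+r\theta)/(d+2r)>\theta$ when $\theta<2$.
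\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costlower}]
Let $w=\sup_{\cC_\eta}\E[\cost]$. In Lemma~\ref{lem:hard} we always have $2^{q\ell}\overline\nu_\ell\le w$. For $\cL=\{\ell\}$ and $a_\ell=h_\ell$, the lemma shows that $c_1h_\ell^2/m_\ell>2\eps^2$ forces $\overline\nu_\ell>m_\ell$, and hence
\begin{equation}\label{eq:one}
w\ge m_\ell h_\ell^{-\theta}.
\end{equation}

For $q<2\beta$ take $m_\ell=h_\ell^{-d/r}$, which satisfies \eqref{eq:adm}, and let $\ell$ be the largest level with $c_1h_\ell^{2+d/r}>2\eps^2$. Then $h_\ell\asymp\eps^{2r/(d+2r)}$, and \eqref{eq:one} gives $w\ge h_\ell^{-d/r-\theta}\gtrsim W(\eps)$.

For $q>2\beta$ take $m_\ell=1$ and the largest $\ell$ with $c_1h_\ell^2>2\eps^2$. Then \eqref{eq:one} gives $w\gtrsim\eps^{-\theta}$.

For $q=2\beta$ we use many levels at once. Given $L\in\N$, let
\[\cL_L=\Big\{\ell\in\N:\ \frac{2r}{d+2r}L\le\ell\le L\Big\},\qquad a_\ell=h_\ell,\qquad m_\ell=\frac{h_\ell^2}{h_L^2}.\]
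The least element $\ell_1$ of $\cL_L$ satisfies $h_{\ell_1}\le m_{\ell_1}^{-r/d}$, so \eqref{eq:adm} holds. Also $\#\cL_L\asymp L$. A query at level $j$ contributes at most $\sum_{\ell\le j}2^{q\ell}\lesssim2^{qj}$ to $\sum_\ell2^{q\ell}\nu_\ell$. Thus $\sum_\ell h_\ell^{-2}\overline\nu_\ell\lesssim w$, and Lemma~\ref{lem:hard} gives
\[\eps^2\ge c_1h_L^2\big(\#\cL_L-Ch_L^2w\big).\]
Choose the largest $L$ with $c_1h_L^2\,\#\cL_L\ge2\eps^2$. Then $Lh_L^2\asymp\eps^2$ and $L\asymp|\log\eps|$. The last display implies $Ch_L^2w\ge\frac12\#\cL_L$, and we conclude that
\[w\gtrsim Lh_L^{-2}\asymp\eps^{-2}|\log\eps|^2.\qedhere\]
\end{proof}

\end{document}
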